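# One Pebble and One Word: Mapping Strongly Connected Directed Graphs Given a Size Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot is placed in an unknown strongly connected directed graph and must draw a map of it. The $n$ vertices look alike, and the edges leaving each vertex carry the labels $1,\dots,d$. Bender, Fernández, Ron, Sahai, and Vadhan proved that a deterministic robot with one pebble and an upper bound $\hat n\ge n$ can do this in $O(\hat n^2n^6d^2)$ moves. Their algorithm maintains a family of partial maps, a procedure for verifying them, and an adaptive procedure for deciding which map to use.

We give a short, self-contained proof of their theorem that needs none of these. Between phases our robot remembers only one word of edge labels, and a single counting argument bounds the number of phases. The algorithm makes $O((\hat n+n^2)n^5d^2)$ moves, and changing one of its steps lowers this to $O(\hat n n^5d^2)$.

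## 1 Introduction

Mapping a graph is easy for a robot that can recognize vertices: it keeps walking to the nearest edge that it has not yet tried. If the vertices look alike but the robot can retrace its steps, one movable marker, or *pebble*, is enough [4]. The hard case is a directed graph whose vertices look alike, since there the robot may not know how to return to a pebble that it has put down.

The main theorem of Bender, Fernández, Ron, Sahai, and Vadhan [1, Theorem 1] says that one pebble still suffices for mapping in polynomial time, provided that the graph is strongly connected and the robot knows a bound on its size. The purpose of this paper is to give a simple proof of that theorem.

**The problem.** The unknown graph $G$ is strongly connected and has $n$ unlabeled vertices. Every vertex has $d$ outgoing edges, labeled $1,\dots,d$, and the robot knows $d$. It moves by choosing a label, and it observes only whether a pebble lies at its current vertex. It must output a copy of $G$ with its own position marked. Time is measured in moves. We prove the following.

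- Given one pebble and a bound $\hat n\ge n$, a deterministic robot can map $G$ in time $O((\hat n+n^2)n^5d^2)$, with polynomial computation (Theorem 1). This implies the main theorem of [1], including its time bound $O(\hat n^2n^6d^2)$. The entire proof is in Sections 3.1 and 3.2.
- Under the same assumptions, a small variant takes time $O(\hat n n^5d^2)$ (Theorem 2). For $\hat n=n$ this is $O(n^6d^2)$, compared with $O(n^8d^2)$ in [1].

We also recover the consequence, drawn in [1], that $O(\log\log n)$ pebbles suffice for polynomial time when no bound on $n$ is given (Theorem 3).

**Closed paths.** We start from an observation made in [1]. A robot that repeats a word $w$ of edge labels $\hat n$ times ends up going around a closed path. There it can use the pebble without risk, and so it can map the subgraph covered by that path. The difficulty is that different words lead to different closed paths, and the robot does not know how the resulting maps fit together.

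**Intuition.** We never try to fit them together. Each map is used once, to lengthen $w$, and is then discarded.

Imagine $n$ walkers, one starting at each vertex of $G$, who all follow $w$ once. After mapping a closed path, the robot stands at the starting vertex of one of these walkers, and its map contains that walker's whole route. It can therefore append a few labels to $w$ that lead this walker over an edge it has never used. The robot does not know which walker it has helped, and it does not need to, because appending labels takes no edge away from any walker. There are $n$ walkers and $nd$ edges, so this can happen at most $n^2d$ times.

**Related work.** The closest work is [1], and we take two ingredients from it: repeating a word to enter a closed path (the *cycling technique*), and using the pebble to map a closed path (*path compression*). Both are proved afresh in Section 3.1. Dean et al. [3] had earlier used a related cycling technique.

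The rest of the proof in [1] builds an *orienting procedure*, which is a decision tree of pebble experiments, and keeps one map for each of its outcomes. This approach descends from the homing-sequence methods of Rivest and Schapire [8] and of Bender and Slonim [2], the latter for two cooperating robots. Since an incomplete orienting procedure may select the wrong map, the algorithm of [1] must verify maps without losing the pebble and turn failed verifications into new experiments. It must also apply the cycling technique to adaptive procedures and extract the period of their transcripts. The count of walkers and edges replaces all of these steps.

That count has antecedents too. Heading for the nearest untried edge is the standard greedy rule for graphs with labeled vertices. Lengthening one word to deal with several possible starting states is familiar from the construction of homing and synchronizing sequences [7]. The number $n^2d$ arises in [1] in a similar way, from $O(n)$ stored maps with at most $nd$ edges each. Our contribution is to measure progress on the word itself, so that the robot never has to recognize a place from an earlier phase.

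Among later works, Fraigniaud and Ilcinkas [6] study the memory needed to explore directed graphs. Disser, Hackfeld, and Klimm [5] treat pebbles and memory in undirected graphs, and their survey of the directed case quotes the $O(n^8d^2)$ bound of [1]. We know of no earlier proof of the one-pebble theorem that avoids orienting procedures.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a strongly connected directed graph with $n$ vertices. Each vertex has exactly one outgoing edge with each label in $\{1,\dots,d\}$, so $|E|=nd$. Loops and parallel edges are allowed, and paths may repeat vertices and edges.

The robot starts at an arbitrary vertex, holding the pebble. In one move it traverses the outgoing edge with a label of its choice. Between moves it sees whether the pebble lies at its vertex, and it may drop the pebble or pick it up there. The robot *learns* $G$ if it halts and outputs a graph with a marked vertex, such that some label-preserving isomorphism onto $G$ takes the marked vertex to the robot's position. This is the model of [1].

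A *word* is a finite sequence of labels. We write $|w|$ for the length of $w$, $wz$ for concatenation, and $w^k$ for $k$ copies of $w$. Following $w$ from a vertex $x$ traces a path in $G$. We denote its last vertex by $x\cdot w$ and its set of edges by $E(x,w)$. For all $x$, $w$, and $z$,

$$E(x,w)\subseteq E(x,wz). \tag{1}$$

A vertex of a subgraph $M$ of $G$ is *unfinished* if one of its $d$ outgoing edges is missing from $M$. If a nonempty subgraph $M$ has no unfinished vertex, then every path of $G$ that starts in $M$ stays in $M$. By strong connectivity, $M=G$.

## 3 Learning with One Pebble

In this section the robot has one pebble and knows a bound $\hat n\ge n$. Section 3.1 shows how a word yields a map of part of $G$. Section 3.2 shows how that map yields a better word, and completes the proof of the main theorem. Section 3.3 contains an optional speedup.

### 3.1 Mapping the Closed Path of a Word

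Let $w$ be a nonempty word, and let the robot be anywhere in $G$, holding the pebble. The procedure **survey**$(w)$ has three steps.

**Step 1: entering a closed path.** The robot follows $w$ a total of $\hat n$ times. Call the vertex it reaches $v$.

Each repetition applies the function $x\mapsto x\cdot w$ to the robot's position. Since $V$ has $n$ elements, an orbit of this function repeats a value within $n$ applications and is periodic from then on. Hence $v$ lies on a cycle of the function. The length $k$ of that cycle is the least positive integer with $v\cdot w^k=v$, and $k\le n$.

**Step 2: measuring the path.** The robot drops the pebble at $v$ and repeats $w$ until it sees the pebble at the end of a repetition. It then picks the pebble up.

This takes exactly $k$ repetitions, so the robot is back at $v$ and knows $k$. Write $w^k=\sigma_1\cdots\sigma_L$, where $L=k|w|$. For $0\le i<L$, call $u_i=v\cdot\sigma_1\cdots\sigma_i$ the vertex at *position* $i$ of the closed path. Positions are taken modulo $L$.

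**Step 3: naming the vertices.** Initially no position has a name. For $i=0,\dots,L-1$, the robot, which is at $u_i$ with the pebble, does the following.

- If position $i$ has no name, the robot chooses a new name, drops the pebble, and walks one lap $\sigma_{i+1}\cdots\sigma_L\sigma_1\cdots\sigma_i$. It gives that name to every position at which it sees the pebble. The lap ends at $u_i$, where it picks the pebble up.
- In either case, it then traverses the edge labeled $\sigma_{i+1}$.

A lap from position $i$ names exactly the positions $j$ with $u_j=u_i$. Thus there is one lap for each distinct vertex on the path, and two positions receive the same name if and only if they hold the same vertex.

For $i=1,\dots,L$, the robot records an edge labeled $\sigma_i$ from the name of position $i-1$ to the name of position $i$, ignoring duplicates. The result is an exact copy of the subgraph $M$ of $G$ formed by the edges $E(v,w^k)$. From now on we identify this copy with $M$.

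The three steps take $\hat n|w|$ moves, $L$ moves, and at most $(n+1)L$ moves, respectively. This proves the following.

**Lemma 1.** *Suppose that $\hat n\ge n$ and that $w$ is nonempty. Then* **survey**$(w)$ *leaves the robot, holding the pebble, at a vertex $v$ on a cycle of $x\mapsto x\cdot w$ of some length $k\le n$. It returns the subgraph $M$ formed by $E(v,w^k)$, with $v$ marked, and takes at most $(\hat n+(n+2)k)\,|w|$ moves.*

Note that $M$ contains $E(v,w)$. Also, $M$ is strongly connected, since it is traced by a closed path.

### 3.2 Learning the Graph while Extending the Word

Suppose that $M$ has an unfinished vertex, and let $y$ be any vertex of $M$. Define the word **exit**$(M,y)$ to consist of the labels on a shortest path in $M$ from $y$ to an unfinished vertex, followed by a label that is missing at that vertex. Ties are broken by a fixed rule. The robot computes this word by breadth-first search, without moving. The word has length at most $n$, and when it is followed from $y$ in $G$, its last edge lies outside $M$.

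**The algorithm.** Figure 1 gives the whole algorithm. We call each pass through its loop a *phase*.

> **Algorithm Survey-and-Extend**
>
> Let $w$ be the one-letter word $1$. Repeat:
>
> (a) $(M,v)\leftarrow$ **survey**$(w)$.
>
> (b) If $M$ has no unfinished vertex, output $(M,v)$ and halt.
>
> (c) Append **exit**$(M,\,v\cdot w)$ to $w$.

*Figure 1: The mapping algorithm.*

Line (c) can be carried out because $M$ contains $E(v,w)$, so the robot can locate $v\cdot w$ on its map. If the algorithm halts, then $M=G$ and the robot is at $v$, so the output is correct.

**Counting the phases.** Define

$$\Phi(w)=\sum_{x\in V}|E(x,w)|.$$

This quantity is used only in the analysis. It equals $n$ at the start, and it never exceeds $n\cdot|E|=n^2d$.

Consider a phase that does not halt, and let $z$ be the word appended in line (c). By (1), no term of the sum decreases when $w$ becomes $wz$. The term for $x=v$ increases, because $E(v,w)$ lies inside $M$ while $E(v,wz)$ contains an edge outside $M$. Therefore

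$$\Phi(wz)\ge\Phi(w)+1 \qquad\text{and}\qquad |wz|\le|w|+n.$$

At the start of phase $t$ we thus have $\Phi(w)\ge t$ and $|w|\le tn$. It follows that the algorithm halts within $n^2d$ phases, and that $|w|\le n^3d$ throughout. By Lemma 1, the total number of moves is at most

$$n^2d\cdot\bigl(\hat n+(n+2)n\bigr)\cdot n^3d.$$

The only computation is the bookkeeping in **survey**, tracing $w$ on the map, and one breadth-first search per phase. We have proved the main theorem.

**Theorem 1.** *A deterministic robot that has one pebble and is given $d$ and a bound $\hat n\ge n$ can learn every strongly connected graph with $n$ vertices and outdegree $d$, from any starting vertex, in $O((\hat n+n^2)n^5d^2)$ moves. Its computation time is polynomial in $\hat n$ and $d$.*

Since $\hat n+n^2\le 2\hat n n$, this bound is $O(\hat n n^6d^2)$, which is within the bound $O(\hat n^2n^6d^2)$ of [1].

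### 3.3 An Improvement in Running Time

A phase is expensive when $k$ is large. But in that case the map contains the routes of at least $k$ walkers, and the robot can help all of them. Replace line (c) by the following.

> (c′) For each vertex $x$ of $M$ in turn: if the current word $w$, followed from $x$, uses only edges of $M$, then append **exit**$(M,\,x\cdot w)$ to $w$.

The robot performs this test on its map, without moving. Let $w$ and $w'$ be the words before and after line (c′), and let $S$ be the set of vertices $x$ of $M$ for which $E(x,w)$ lies inside $M$. The $k$ distinct vertices $v,\ v\cdot w,\ \dots,\ v\cdot w^{k-1}$ belong to $S$, so $|S|\ge k\ge1$.

Once $x$ has had its turn, the path from $x$ contains an edge outside $M$, and by (1) this remains so. Hence the term of $\Phi$ for each $x\in S$ increases. Again by (1), only vertices of $S$ can cause a word to be appended. Therefore

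$$\Phi(w')\ge\Phi(w)+|S| \qquad\text{and}\qquad |w'|\le|w|+n|S|.$$

By induction, $|w|\le n\Phi(w)\le n^3d$ throughout. Since $\Phi$ starts at $n$, the values of $k$ in the phases that do not halt sum to at most $n^2d-n$. In particular the algorithm halts. Its last phase has $k\le n$, so the sum of $k$ over all phases is at most $n^2d$. By Lemma 1, a phase takes at most $k(\hat n+n+2)n^3d$ moves. Summing over the phases gives the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the algorithm with line (c′) learns the graph in at most $(\hat n+n+2)n^5d^2=O(\hat n n^5d^2)$ moves, with computation time polynomial in $\hat n$ and $d$.*

## 4 Learning without a Bound on the Size

Suppose now that no bound on $n$ is given, and that the robot may draw indistinguishable pebbles from a supply. Bender et al. [1, Theorem 2] reduce this problem to the previous one. They try rapidly growing guesses for $n$, collect pebbles lost under earlier guesses, and count the pebbles before halting. We check that their reduction works with our algorithm. Logarithms are to base 2.

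**Theorem 3.** *For each constant $c>0$, a deterministic robot that is given $d$ but no bound on $n$ can learn every strongly connected graph with $n\ge3$ vertices and outdegree $d$ in time polynomial in $n$ and $d$, using at most $\lceil c\log\log n\rceil$ indistinguishable pebbles.*

**Proof (of Theorem 3).** Add a *sweep* to the end of Step 1 of **survey**: the robot follows $w$ another $\hat n$ times and collects every pebble it sees. The vertex $v$ is now the one reached after the sweep.

Suppose that $\hat n\ge n$ and that stray pebbles lie anywhere in $G$. The robot is already on its closed path when the sweep begins. Since $k\le\hat n$, the sweep clears the whole path, and the robot stays on that path for the rest of the call. Lemma 1 therefore holds with $\hat n|w|$ additional moves. By the analysis in Section 3.2, the algorithm of Figure 1 learns $G$ within $q(\hat n,d)$ moves and computation steps, for a fixed increasing polynomial $q$.

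Let $r=\lceil2^{1/c}\rceil$ and $N_\ell=2^{r^\ell}$. In attempt $\ell=1,2,\dots$, the robot draws one new pebble and runs this algorithm with $\hat n=N_\ell$. It abandons the attempt if an instruction cannot be carried out or the budget $q(N_\ell,d)$ is exceeded. If the attempt produces an output, the robot accepts it only if it held all $\ell$ pebbles at the end of the last sweep. Otherwise it goes on to the next attempt.

An accepted output is correct even if $N_\ell<n$. No stray pebble remained during the last execution of Steps 2 and 3. The termination of Step 2 therefore shows that $v\cdot w^k=v$, which is all that Step 3 needs to return a true subgraph of $G$. That subgraph has no unfinished vertex, so it is $G$.

Conversely, an attempt with $N_\ell\ge n$ is accepted. It ends within its budget with $M=G$, so its last sweep visited every vertex and collected every pebble.

Let $\ell\ge1$ be least with $N_\ell\ge n$. Since $r\ge2^{1/c}$, we have $\ell\le\lceil c\log\log n\rceil$. Since $N_1=2^r$ and $N_{j+1}=N_j^r$, we have $N_\ell\le n^r$. The robot thus uses at most $\ell$ pebbles and at most $\ell\,q(n^r,d)$ moves. ∎

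A matching lower bound of $\Omega(\log\log n)$ pebbles is proved in [1, Theorem 3]. It is a separate result that does not involve the mapping algorithm, and we neither use it nor reprove it.

## 5 Conclusions and Future Work

A robot with one pebble and a bound on the number of vertices can map a strongly connected directed graph in polynomial time without ever relating its position in one phase to its position in another. It is enough to keep lengthening a single word, so that each extension covers a new edge from some starting vertex.

**Future research.** Our bound on the length of the word is $n^3d$, because the analysis charges the $n$ walkers separately. Making them share more of their progress would give a faster algorithm. We have also treated only fixed edge labels. An extension to labels that depend on the previously visited vertex is sketched in [1, Section 3.6], and it would be interesting to have an equally short argument for that model.
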